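# Bayesian Coordinate Differential Privacy Composes under Correlated Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Coordinate Differential Privacy (BCDP) limits what a locally private report reveals about each sensitive feature of a record. It is known not to compose: reports that individually reveal nothing about a feature can jointly determine it. We show that a user can restore composition, without changing the law of any single report, by correlating the noise across her reports. Any $T$ mechanisms that are $\varepsilon_0$-locally private and $\delta$-BCDP can be run together so that the joint output is $O(\delta\sqrt T)$-BCDP, and this rate is optimal. In particular, perfect privacy survives any number of releases. For a class of priors that includes independent features, Markov chains and high-temperature Ising models, neither $\varepsilon_0$ nor the hidden constant depends on the dimension. We also prove a structure theorem: after one fixed randomized encoding of the record, every such mechanism is an ordinary coordinate-wise differentially private mechanism. As a consequence, arbitrarily many protocols can share one population of users, each at a constant-factor cost in sample size.

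## 1 Introduction

Local differential privacy (LDP) protects all features of a record at one level $\varepsilon$. Aliakbarpour, Chaudhuri, Courtade, Fallah and Jordan [1] proposed adding a second guarantee, BCDP, under which a report may change the odds on feature $i$ by a factor of at most $e^{\delta_i}$. The odds are computed under a prior, so the guarantee accounts for leakage through correlated features.

The main weakness of this notion is that it does not compose. Example 2 of [1] gives a mechanism that reveals nothing about a feature, although two runs of it can reveal the feature exactly. The regression algorithm of [1] therefore does its accounting in Coordinate DP (CDP), a prior-free notion. The problem affects Bayesian privacy definitions in general. Bai et al. [4] recently showed that mechanisms which compose linearly under independent runs must obey additional inequalities resembling those of differential privacy.

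A user is not obliged to run mechanisms independently, however. Each analyst only needs the report that he receives to have the right law. This suggests a question. Can a user answer many BCDP mechanisms, each with exactly its prescribed law, and keep her features private when the analysts pool their reports?

**Our contributions:** We show that she can, provided each mechanism also has an LDP level below a threshold $\varepsilon_0$. Under two conditions on the law of the sensitive features, $\varepsilon_0$ is independent of the number of features and of the number of mechanisms. The remaining features may be correlated with the sensitive ones in any way.

- *Optimal composition* (Theorem 1, Proposition 1). Mechanisms with levels $\boldsymbol\delta^{(1)},\dots,\boldsymbol\delta^{(T)}$ can be run together at level $O\big((\sum_t(\delta^{(t)}_i)^2)^{1/2}\big)$ on feature $i$, with no failure probability. The LDP levels do not enter this bound.
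- *A normal form* (Theorem 2). In [1], CDP is shown to imply BCDP under bounded dependence, and the converse is shown to fail. We prove that the converse holds after one encoding that depends only on the prior. This yields composition for mechanisms that arrive online.
- *Arbitrary priors* (Theorem 3, Proposition 2). For every prior, the loss can be bounded independently of $T$, at a cost polynomial in the number of sensitive values. A polynomial cost is unavoidable if either condition is dropped.
- *Any fixed LDP level* (Theorem 4). For i.i.d. users, the restriction $\varepsilon\le\varepsilon_0$ can be traded for a constant factor in sample size.

**Hiding a Record in a Balanced Quartet:** Suppose the record consists of independent fair signs. The user draws three decoys so that, in every coordinate, the four vectors contain two $+1$'s and two $-1$'s. She then shuffles them. This quartet is independent of each single coordinate of her record.

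The quartet is also universal. Every perfectly private mechanism with a small enough LDP level can be simulated exactly from it, without knowing which member is real. She can therefore draw it once and answer all such mechanisms from it. Our proofs extend this to correlated features and to mechanisms with $\delta>0$.

**Related Work:** BCDP is an instance of Pufferfish privacy [17]. Known composition theorems for Pufferfish restrict attention to differentially private mechanisms [4, 22]. We allow all BCDP mechanisms below an LDP threshold and change only their joint law.

The case $\boldsymbol\delta=\mathbf 0$ is the perfect sample privacy of Rassouli, Rosas and Gündüz [21], who optimize a release for one target variable. Maximally informative perfectly private releases are studied in [11, 16, 23], and in general no single one dominates all others. Theorem 2 shows that one release does dominate all those that are $\varepsilon_0$-LDP.

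Correlating noise across releases is an established idea. It appears in memoization [13], in releasing one statistic at several privacy levels [2], and in sequential privacy mappings [12]. Bun, Nelson and Stemmer [10] use it to obtain a pure $\varepsilon\sqrt T$ bound for an approximation of repeated randomized response. A bound of that kind grows with $T$ even when $\boldsymbol\delta=\mathbf 0$. Our couplings are also analogous to joint measurements in general probabilistic theories [7].

Nasseri [20] recently proved a dimension-free $L^1$ estimate for a linearity test on the hypercube, in order to embed the quotient of $L^1$ by the Rademacher span into $L^1$. Our Lemma 3 rests on an estimate of the same type. We need a test with positive weights, so we include a proof. Other borrowed tools are credited where they are used.

**Organization:** Section 2 gives the definitions and assumptions. Section 3 states the composition and structure results, and Section 4 applies them to protocols. All proofs are in the appendices.

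## 2 Problem Formulation

A record $x=(x_1,\dots,x_d)$ has a prior $\pi$ with finite support $\mathcal X$. The first $k\le d$ coordinates are *sensitive*. Sensitive coordinate $i$ takes $m_i\ge2$ values and has marginal $\pi_i$. A mechanism is a kernel $M(y\mid x)$ from $\mathcal X$ to a finite set. Unless stated otherwise, probabilities are computed with $x\sim\pi$.

**Privacy notions:** We use the definitions of [1].

**Definition 1 (LDP and BCDP).** A mechanism $M$ with output $Y$ is *$\varepsilon$-LDP* if $M(y\mid x)\le e^{\varepsilon}M(y\mid x')$ for all $x,x',y$. It is *$\boldsymbol\delta$-BCDP* if, for all $i\le k$, all values $a,a'$ and all $y$,
$$P\{Y=y\mid x_i=a\}\le e^{\delta_i}\,P\{Y=y\mid x_i=a'\}.$$
We call it *perfectly private* if it is $\mathbf 0$-BCDP.

Both notions are preserved by randomized post-processing.

**Definition 2 (Coupling).** A *coupling* of $M_1,\dots,M_T$ is a mechanism with output $(Y_1,\dots,Y_T)$ such that, for every $x\in\mathcal X$ and every $t$, the report $Y_t$ has law $M_t(\cdot\mid x)$.

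**Assumptions on the prior:** Let $a_i^0$ be a most likely value of $x_i$. Put $J=\{(i,a):i\le k,\ a\ne a_i^0\}$ and $K=|J|$, and define $\phi:\mathcal X\to[-1,1]^J$ by
$$\phi_{ia}(x)=\mathbf 1\{x_i=a\}-\pi_i(a).$$
An output $Y$ is perfectly private exactly when $E[\phi(x)\mid Y]=0$. We call a random vector $r$ *$\sigma$-subgaussian* if $Ee^{\langle v,r\rangle}\le e^{\sigma^2\|v\|_2^2/2}$ for all $v$.

**Assumption 1.** The sensitive coordinates are conditionally independent given some latent variable $\Theta$, and for some $\kappa>0$,
$$E\big[\min_aP\{x_i=a\mid\Theta\}\big]\ge(m_i-1)\kappa\qquad\text{for all } i\le k.$$

**Assumption 2.** The vector $\phi(x)$ is $\sigma$-subgaussian, where $\sigma\ge1$.

Neither assumption involves the non-sensitive coordinates. In each of the following cases, $\kappa$ and $\sigma$ do not depend on $k$.

- *Independent features* with all probabilities at least $p$. Take $\Theta$ constant, $\kappa=p^2$ and $\sigma=1$.
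- *A Markov chain* with initial and transition probabilities at least $p$. Let $\Theta$ reveal either the odd or the even sites, chosen by a fair coin, which gives $\kappa=p^3/2$. Influence decays as $(1-p)^{|i-j|}$, so Azuma's inequality gives $\sigma=1/p$.
- *An Ising model* with bounded degree and bounded fields, whose absolute interaction strengths at each site sum to at most $\alpha<1$. Let $\Theta$ reveal all sites outside a random color class of a proper coloring. Assumption 2 follows from Külske's concentration inequality [15].

Throughout, we write
$$\varepsilon_0=c_0\,\kappa/\sigma,$$
where $c_0>0$ is an absolute constant fixed in (6).

## 3 Composition Properties of BCDP

### 3.1 Independent Noise Does Not Compose

The counterexample in [1] is not LDP. Adding an LDP guarantee does not by itself remove the problem.

**Example 1.** Let $x$ be uniform on $\{\pm1\}^k$. For each $A\subseteq[k]$ with $|A|\ge2$, let $Y_A$ be $\varepsilon$-randomized response applied to $\prod_{j\in A}x_j$. These mechanisms are distinct, $\varepsilon$-LDP and perfectly private. Suppose they are run independently. Then the products $Y_AY_{A\cup\{1\}}$, for $1\notin A$, are independent given $x$ and have mean $x_1\tanh^2(\varepsilon/2)$. For every fixed $\varepsilon>0$, their majority equals $x_1$ with probability tending to one as $k\to\infty$.

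### 3.2 BCDP Composes under Correlated Noise

**Theorem 1.** *There is an absolute constant $C$ with the following property. Suppose Assumptions 1 and 2 hold. For $t=1,\dots,T$, let $M_t$ be $\varepsilon_0$-LDP and $\boldsymbol\delta^{(t)}$-BCDP. Then $M_1,\dots,M_T$ have a coupling that is $\boldsymbol\Delta$-BCDP, with*
$$\Delta_i=C\,m_i\Big(\sum_{t=1}^T\big(\delta_i^{(t)}\big)^2\Big)^{1/2}.\tag{1}$$

For instance, when $\varepsilon\le\varepsilon_0$, all $2^k-k-1$ reports of Example 1 can be released together with no leakage about any coordinate. The proof is in Appendix B.1. The next result shows that the rate in (1) cannot be improved.

**Proposition 1.** *Let $T$ be a power of two, let $\delta\sqrt T\le\varepsilon\le1$, and let $x$ be uniform on $\{\pm1\}^T$. There are $T$ mechanisms, each $\varepsilon$-LDP and $\delta\mathbf 1$-BCDP, such that any $\Delta\mathbf 1$-BCDP coupling of them has $\Delta\ge\delta\sqrt T/2$.*

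### 3.3 BCDP Is CDP after One Fixed Encoding

For $\zeta\in\{\pm1\}^J$, let $\zeta_i$ be the block of signs indexed by the pairs $(i,a)$. A mechanism $N$ acting on pairs $(V,\zeta)$ is *$\boldsymbol c$-CDP in $\zeta$* if changing only $\zeta_i$ changes each output probability by a factor of at most $e^{c_i}$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. There is a randomized encoding $U:x\mapsto(V,\zeta)$, depending only on $\pi$, with the following properties.*

1. *If $N$ is $\boldsymbol c$-CDP in $\zeta$, then $N\circ U$ is $\boldsymbol c$-BCDP.*
2. *If $M$ is $\boldsymbol\delta$-BCDP and $\varepsilon$-LDP with $\varepsilon\le\varepsilon_0$, then $M=N\circ U$ for some $N$ that is $(64\boldsymbol\delta/\kappa)$-CDP in $\zeta$ and $(2\varepsilon/\varepsilon_0)$-LDP.*

*In particular, $V$ is perfectly private, and every perfectly private $\varepsilon_0$-LDP mechanism is a post-processing of $V$.*

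The encoding is Mechanism 1. Its ingredients are constructed in Appendix A, where $\rho$ is of order $\sigma/\kappa$.

> **Mechanism 1: the encoding $U(x)$.**
>
> 1. Draw latent signs $\xi\in\{\pm1\}^J$ given $x$ (Lemma 1).
> 2. With probability $1/2$, return $(V,\zeta)=(\star,\xi)$, where $\star$ is a fixed symbol.
> 3. Otherwise let $\zeta$ be fresh uniform signs. Let $V$ be one of the following, chosen by a fair coin and labeled with the choice:
>    - a record $z$, equal to $x$ with probability $1/(1+\rho)$ and otherwise to a decoy drawn from $\xi$ (Lemma 4);
>    - a balanced quartet containing $\xi$ (Lemma 3).

The proof is in Appendix B.3, and we sketch it here. To simulate a mechanism, it suffices to have bounded unbiased estimates of its likelihood ratios. The decoy is negatively correlated with $x$, by exactly the amount that makes $z$ perfectly private. Evaluating a likelihood ratio at $z$ gives a biased estimate, but the bias is the conditional mean of a bounded function of $\xi$. A Riesz product matches the linear Fourier coefficients of that function while depending only weakly on each block. The remainder has no linear part and can be estimated from the quartet.

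A user can now draw $U(x)$ once, store it, and answer each incoming mechanism $M_t$ by running the corresponding $N_t$ on the stored value.

**Corollary 1 (Online composition).** *Under Assumptions 1 and 2, fix levels $\varepsilon_t\le\varepsilon_0$ and $\boldsymbol\delta^{(t)}$. Suppose mechanisms with these levels arrive one at a time, possibly chosen adaptively, and are answered in this way. Then the transcript is $\frac{64}{\kappa}\sum_t\boldsymbol\delta^{(t)}$-BCDP and $\frac2{\varepsilon_0}\sum_t\varepsilon_t$-LDP. If the choice of $M_t$ does not depend on this user's earlier reports, then her $t$-th report has law exactly $M_t(\cdot\mid x)$.*

### 3.4 Are the Hypotheses Needed?

Some bound on the LDP level is necessary. Take the reports for $A=\{2,3\}$ and $A=\{1,2,3\}$ in Example 1. Under any coupling, their product equals $x_1$ with probability at least $1-2/(1+e^\varepsilon)$. This exceeds $1/2$ when $\varepsilon>\log3$.

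Neither assumption on the prior can be dropped. Moreover, Assumption 2 cannot be replaced by the total variation condition of [1].

**Proposition 2.** *Let $n\geq 4$ be a power of two, let $q\in(0,1)$ and $\varepsilon>0$, and put $\tau=\tanh(\varepsilon/2)$. In each case below there are a prior and a finite family of perfectly private $\varepsilon$-LDP mechanisms with the stated properties.*

1. *There are $n-1$ pairwise independent sensitive signs. Assumption 1 holds with $\kappa=(1-q)/2$, and Assumption 1 of [1] holds with parameter $q$. Every $\Delta\mathbf 1$-BCDP coupling has*
$$\Delta\ge2q\tau-\frac5\tau\sqrt{\frac{\log 2n}{n}}.$$
2. *There are $n$ sensitive bits, and Assumption 2 holds with $\sigma=1$. No coupling is perfectly private if $\tau>n^{-1/2}$.*

For general priors, the threshold must therefore decay polynomially in $K$. Polynomial decay also suffices.

**Theorem 3.** *For every prior and every $\boldsymbol\delta$, there is one $36K\boldsymbol\delta$-BCDP mechanism of which every $\boldsymbol\delta$-BCDP and $\frac1{64K^2}$-LDP mechanism is a post-processing. Hence any number of such mechanisms have a $36K\boldsymbol\delta$-BCDP coupling.*

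## 4 Sharing One Population among Many Protocols

**Problem Setup:** A *sequential protocol* queries each user at most once and chooses each mechanism from the reports it has already received. Suppose $T$ analysts each hold such a protocol, for example for mean estimation or regression, and each protocol needs $n$ users. Assigning them disjoint groups takes $Tn$ users. We instead let them all query the same stream.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, and fix any $\varepsilon<\infty$. Suppose protocol $t$ uses at most $n$ mechanisms, each $\varepsilon$-LDP and $\boldsymbol\delta^{(t)}$-BCDP. The $T$ protocols can be simulated on one stream of users so that the following hold.*

1. *Whatever the earlier users sent, the messages of each user to all $T$ analysts are jointly $\boldsymbol\Delta$-BCDP, with $\boldsymbol\Delta$ as in (1).*
2. *If the records are i.i.d. from any distribution on $\mathcal X$, then each simulated transcript has exactly the law it would have if its protocol ran alone. Each simulation reads at most $C'n$ users in expectation, where $C'$ depends only on $\varepsilon$ and $\varepsilon_0$.*

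The proof is in Appendix C. We close with three remarks on the scope of our results.

*First,* our constructions use $\pi$, whereas the algorithms of [1] need only a bound on its correlations. An error in $\pi$ is paid for once, rather than once per release. If $e^{-s}\le\pi'/\pi\le e^{s}$, conditional probabilities change by factors within $e^{\pm2s}$. The joint output is then $(\boldsymbol\Delta+4s\mathbf 1)$-BCDP under $\pi'$.

*Second,* Theorems 1 and 4 protect individual features against pooled reports. The LDP level of the pooled reports can still grow with $T$.

*Third,* the results are information-theoretic. Some channels come from separation arguments and we do not know how to compute them efficiently. The absolute constants are large, and the best exponents of $\kappa$, $\sigma$ and $K$ remain open.

## A Auxiliary Results

Throughout, $\xi$ is uniform on $\{\pm1\}^J$. We use the elementary bound
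$$\log\frac{1+u}{1-u}\le2.2\,u\qquad(0\le u\le\tfrac12).\tag{2}$$

### A.1 Latent Signs

**Lemma 1.** *Under Assumption 1, there is a joint law of $x\sim\pi$ and $\xi$ with $E[\phi(x)\mid\xi]=\kappa\xi$.*

*Proof.* Let $w_i=\min_aP\{x_i=a\mid\Theta\}$ and $\kappa_i=\kappa w_i/Ew_i$. Then $E\kappa_i=\kappa$ and $(m_i-1)\kappa_i\le w_i$.

Draw $\xi$ independently of $\Theta$. Given both, draw the sensitive coordinates independently. Give each value $a\neq a_i^0$ probability $P\{x_i=a\mid\Theta\}+\kappa_i\xi_{ia}$, and give the remaining mass to $a_i^0$. All these masses are nonnegative. Then draw the other coordinates from $\pi$ given the sensitive ones.

The blocks of $\xi$ are independent and centered, so averaging over $\xi$ shows that $x\sim\pi$. Averaging over $\Theta$ gives the stated identity. ∎

A user holding $x$ draws $\xi$ from its conditional law. Any $W$ generated from $\xi$ then satisfies
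$$E[\phi(x)\mid W]=\kappa\,E[\xi\mid W].\tag{3}$$

### A.2 Channels with Prescribed Correlations

The next lemma turns a comparison of suprema into a channel. It is in the spirit of van Handel's convex-order comparison with Gaussians [14].

**Lemma 2.** *There is an absolute constant $C_1\ge1$ with the following property. Let $\mu$ be a probability on a finite set $\Omega$, and let $r:\Omega\to[-1,1]^J$ be $\sigma'$-subgaussian under $\mu$, where $\sigma'\ge1$. Then there is a channel $\xi\mapsto W\in\Omega$ such that, for all $w$,*
$$E[\xi\,\mathbf 1\{W=w\}]=\frac{\mu(w)r(w)}{C_1\sigma'},\qquad P\{W=w\}\ge\frac{\mu(w)}2 .$$

*Proof.* Let $\mathcal V\subset\mathbb R^J$ be finite, let $b(\mathcal V)=E\max_{v\in\mathcal V}\langle v,\xi\rangle$, and let $\mathsf g$ be a standard Gaussian vector. We use two published theorems, in which $L$ is an absolute constant.

- Bednorz–Latała [6]: we have $\mathcal V\subset\mathcal V_1+\mathcal V_2$, where $\sup_{\mathcal V_1}\|v\|_1\le Lb(\mathcal V)$ and $E\sup_{\mathcal V_2}\langle v,\mathsf g\rangle\le Lb(\mathcal V)$.
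- Talagrand's comparison theorem [24]: a $\sigma'$-subgaussian vector $r$ satisfies $E\sup_{\mathcal V_2}\langle v,r\rangle\le L\sigma' E\sup_{\mathcal V_2}\langle v,\mathsf g\rangle$.

Since $\|r\|_\infty\le1$, they give $E_\mu\max_{\mathcal V}\langle v,r\rangle\le\Lambda\, b(\mathcal V)$, with $\Lambda=C_1\sigma'/2$ and $C_1$ absolute.

As the channel varies, the arrays $(E[\xi\mathbf 1\{W=w\}])_{w\in\Omega}$ form a compact convex set. Its support function at $(v_w)_w$ is $b(\{v_w\})$. Moreover,
$$\sum_w\langle v_w,\mu(w)r(w)\rangle\le E_\mu\max_{w'}\langle v_{w'},r\rangle\le\Lambda\,b(\{v_w\}).$$
By separation, some channel has the array $(\mu(w)r(w)/\Lambda)_w$. Use that channel with probability $1/2$, and otherwise output an independent draw from $\mu$. ∎

### A.3 Balanced Quartets

A *balanced quartet* $Q=(\xi^1,\dots,\xi^4)$ has, independently in each coordinate, a uniformly random arrangement of two $+1$'s and two $-1$'s. To generate $Q$ from $\xi$, put $\xi$ in a uniformly random position and draw the other three members from their conditional law. Given $Q$, that position is uniform. In particular, $E[\xi\mid Q]=0$.

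**Lemma 3.** *Let $C_0=4\cdot10^4$. If $u:\{\pm1\}^J\to\mathbb R$ satisfies $E[u(\xi)\xi]=0$, then there is a function $\hat u$ with $E[\hat u(Q)\mid\xi]=u(\xi)$ and $\|\hat u\|_\infty\le C_0\|u\|_\infty$.*

*Proof.* For a function $f$ on the cube, put $Sf(Q)=\sum_{l=1}^4f(\xi^l)$ and $\theta=\|Sf\|_1$. Let $D$ be the $L^1$ distance from $f$ to the linear functions $\langle v,\xi\rangle$. We first show that
$$D\le10^4\,\theta.\tag{4}$$
This is an estimate of the type proved by Nasseri [20]. We use a median form of the self-correction argument of [8].

Since $S$ annihilates linear functions, we may assume $\|f\|_1=D$. Given $\xi^1$, each other member is a $(-1/3)$-correlated copy of it. Let $R$ be the corresponding noise operator. Bonami's inequality [9] gives $\|RF\|_{10}\le\|F\|_2$ for every $F$.

Let $\tilde f(\xi^1)$ be a conditional median of $-f(\xi^2)-f(\xi^3)-f(\xi^4)$ given $\xi^1$. Then $f-\tilde f$ is a conditional median of $Sf$. Any median $m$ of a random variable $X$ satisfies $|m|^p\le2E|X|^p$ for $p>0$. Taking $p=1$ and $p=1/2$ gives, respectively,
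$$\|f-\tilde f\|_1\le2\theta,\qquad|\tilde f|^{1/2}\le6R\big(|f|^{1/2}\big).$$
The second bound and Bonami's inequality yield $\|\tilde f\|_5\le36D$. Hence $\|S\tilde f\|_1\le9\theta$ and $\|S\tilde f\|_5\le144D$. By Hölder's inequality,
$$\|S\tilde f\|_2\le(9\theta)^{3/8}(144D)^{5/8}.$$

Let $\tilde f_j$ be the part of $\tilde f$ of Fourier degree $j$. Then
$$\|S\tilde f\|_2^2=4\sum_j\big(1+3(-\tfrac13)^j\big)\|\tilde f_j\|_2^2\ge\tfrac{32}9\,\|\tilde f-\tilde f_1\|_2^2 .$$
Combining these bounds,
$$D\le\|f-\tilde f\|_1+\|\tilde f-\tilde f_1\|_2\le2\theta+27\,\theta^{3/8}D^{5/8}.$$
If $\theta<10^{-4}D$, the right side is below $0.9D$, a contradiction. This proves (4).

Since $u$ is orthogonal to linear functions, (4) gives $|E[uf]|\le10^4\|u\|_\infty\|Sf\|_1$ for all $f$. By the Hahn–Banach theorem, there is a function $\psi$ with $\|\psi\|_\infty\le10^4\|u\|_\infty$ such that, for all $f$,
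$$E[uf]=E[\psi(Q)Sf(Q)]=4E[\psi(Q)f(\xi)].$$
Take $\hat u=4\psi$. ∎

### A.4 The Perfectly Private Release

Put $\rho=C_1\sigma/\kappa$, so that $\rho\geq 1$. For $g:\mathcal X\to\mathbb R$, define $\gamma(g)=E[g(x)\phi(x)]/\kappa\in\mathbb R^J$.

**Lemma 4.** *Under Assumptions 1 and 2, there is a perfectly private release $Z$ such that the following hold for every $g$.*

1. *We have $\|\gamma(g)\|_2\le\rho\|g\|_\infty$.*
2. *For every function $h$ on the cube with $E[h(\xi)\xi]=\gamma(g)$, there is a function $\hat g$ with*
$$g(x)=E[\hat g(Z)\mid x]+E[h(\xi)\mid x],\qquad\|\hat g\|_\infty\le2C_0\big(\rho\|g\|_\infty+\|h\|_\infty\big).$$

*Proof.* Apply Lemma 2 with $\mu=\pi$ and $r=-\phi$. This gives a decoy $x'$, drawn from $\xi$, with
$$E[\xi\mathbf 1\{x'=w\}]=-\frac{\pi(w)\phi(w)}{\kappa\rho}.$$
Let $z=x$ with probability $1/(1+\rho)$, and $z=x'$ otherwise. By (3),
$$(1+\rho)E[\phi(x)\mathbf 1\{z=w\}]=\pi(w)\phi(w)+\rho\kappa\,E[\xi\mathbf 1\{x'=w\}]=0 .$$
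Thus $z$ is perfectly private. So is the quartet $Q$, again by (3). Let $Z$ be $z$ or $Q$, chosen by a fair coin and labeled with the choice.

Define $u(\xi)=-\rho E[g(x')\mid\xi]$. Then
$$\|u\|_\infty\le\rho\|g\|_\infty,\qquad E[u(\xi)\xi]=\gamma(g),\qquad g(x)=(1+\rho)E[g(z)\mid x]+E[u(\xi)\mid x].$$
Part 1 follows from Bessel's inequality. For part 2, note that $E[(u-h)\xi]=0$. Let $\hat g$ equal $2(1+\rho)g(z)$ when $Z=z$. When $Z=Q$, let it equal twice the function that Lemma 3 provides for $u-h$. ∎

### A.5 From Unbiased Estimates to Exact Simulation

For a mechanism $M$, let $\nu$ be its output law under $\pi$, and discard outputs with $\nu(y)=0$. Put
$$g_y(x)=\frac{M(y\mid x)}{\nu(y)}-1.$$
Then $Eg_y=0$ for each $y$, and $\sum_y\nu(y)g_y(x)=0$ for each $x$.

Suppose $M$ is $\boldsymbol\delta$-BCDP and $\varepsilon$-LDP with $\varepsilon\le1$. Then $1+g_y$ lies between $e^{\pm\varepsilon}$, and $1+E[g_y\mid x_i]$ lies between $e^{\pm\min(\delta_i,\varepsilon)}$. Therefore
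$$\|g_y\|_\infty\le2\varepsilon,\qquad|E[g_y\mid x_i]|\le2\delta_i,\qquad|E[g_y\phi_{ia}]|\le2\pi_i(a)\delta_i .\tag{5}$$

The following is a variant of the one-bit rejection sampling of Bassily and Smith [5].

**Lemma 5.** *Draw $y\sim\nu$ independently of $x$. Let $G\in[-\frac14,\frac14]$ be a random variable with $E[G\mid x,y]=g_y(x)$. Output $y$ with probability $\frac12+G$, and otherwise output a fresh draw from $\nu$. The output has law $M(\cdot\mid x)$.*

*Proof.* Given $x$, the fresh draw is used with probability $\frac12-\sum_y\nu(y)g_y(x)=\frac12$. So $y$ is output with probability $\nu(y)(\frac12+g_y(x))+\frac12\nu(y)=M(y\mid x)$. ∎

### A.6 Releasing Many Linear Parts at Once

**Lemma 6.** *There is an absolute constant $C_2\ge2$ with the following property. Let $A\in\mathbb R^{T\times J}$ have rows of Euclidean norm at most 1 and columns $A_j$. Put $D_j=\min(1,\|A_j\|_2)$. There are a channel $\xi\mapsto W$ and functions $f_t$ such that*
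$$|f_t|\le C_2,\qquad E[f_t(W)\xi_j]=A_{tj},\qquad|E[\xi_j\mid W]|\le D_j/2 .$$

*Proof.* **Factorization.** Let $B=(I+AA^\top)^{1/2}$. Put $v_t=Be_t/\sqrt2$ and $u_j=B^{-1}A_j/D_j$, with $u_j=0$ if $D_j=0$. Then
$$\|v_t\|_2\le1,\qquad D_j\langle u_j,v_t\rangle=A_{tj}/\sqrt2,\qquad\sum_jD_j^2u_ju_j^\top=B^{-1}AA^\top B^{-1}\preceq I .$$
The last relation gives $\|B^{-1}A_j\|_2\le1$, and $B\succeq I$ gives $\|B^{-1}A_j\|_2\le\|A_j\|_2$. Hence $\|u_j\|_2\le1$.

**Rounding.** We use Krivine's construction [18]. Let $c=\operatorname{arcsinh}1$ and write $\sin(cs)=\sum_{n\ge1}b_ns^n$, so that $\sum_n|b_n|=1$. Form
$$u_j'=\bigoplus_n\sqrt{|b_n|}\,u_j^{\otimes n},\qquad v_t'=\bigoplus_n\operatorname{sgn}(b_n)\sqrt{|b_n|}\,v_t^{\otimes n}.$$
Extend each of these to a unit vector, using its own new orthogonal direction. Then $\langle u_j',v_t'\rangle=\sin(c\langle u_j,v_t\rangle)$.

Let $\mathsf g$ be a standard Gaussian vector in their finite-dimensional span. Put $s_j=\operatorname{sgn}\langle u_j',\mathsf g\rangle$ and $s_t'=\operatorname{sgn}\langle v_t',\mathsf g\rangle$. Then
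$$E[s_js_t']=\frac2\pi\arcsin\langle u_j',v_t'\rangle=\frac{2c}\pi\langle u_j,v_t\rangle .$$
(In this proof only, $\pi$ denotes the number.)

**Subgaussianity.** Let $\Gamma$ be the Gram matrix of the $u_j$, and let $\mathsf D=\operatorname{diag}(D_j)$. We have $\mathsf D\Gamma\mathsf D\preceq I$. Writing $\circ$ for the entrywise product, the Schur product theorem gives
$$\mathsf D\Gamma^{\circ n}\mathsf D=(\mathsf D\Gamma\mathsf D)\circ\Gamma^{\circ(n-1)}\preceq I\circ\Gamma^{\circ(n-1)}\preceq I .$$
The new directions add a diagonal matrix bounded by $I$ to the Gram matrix of the vectors $D_ju_j'$. Therefore $\sum_jc_ju_j'u_j'^\top\preceq I$, where $c_j=D_j^2/2$.

The geometric Brascamp–Lieb inequality [3], in Gaussian form, states that for such unit vectors and weights, and for nonnegative functions $F_j$,
$$E\prod_jF_j(\langle u_j',\mathsf g\rangle)^{c_j}\le\prod_j\big(EF_j(\langle u_j',\mathsf g\rangle)\big)^{c_j}.$$
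It is usually stated when the sum equals $I$. The general case follows by adding further vectors with constant functions. Applying it to the indices with $D_j>0$ gives, for every $\lambda\in\mathbb R^J$,
$$E\exp\sum_j\lambda_jD_js_j\le\prod_j\cosh(\lambda_jD_j/c_j)^{c_j}\le e^{\|\lambda\|_2^2}.$$
So $r=(D_js_j)_j$ is $\sqrt2$-subgaussian, and hence $4$-subgaussian.

**The channel.** Apply Lemma 2 to the law of $(s,s')$, with this $r$ and $\sigma'=4$. The resulting $W$ satisfies $|E[\xi_j\mid W]|\le D_j/(2C_1)\le D_j/2$. It also satisfies
$$E[s_t'(W)\xi_j]=\frac{D_jE[s_js_t']}{4C_1}=\frac{A_{tj}}{C_2},\qquad C_2=\frac{2\sqrt2\,\pi C_1}{c}.$$
Take $f_t=C_2s_t'$. ∎

We can now fix the constants:
$$\eta=\frac1{16C_0(1+C_2)},\qquad\varepsilon_0=\frac\eta{2\rho}=\frac{\eta}{2C_1}\cdot\frac\kappa\sigma .\tag{6}$$

### A.7 Riesz Products

For $\gamma\in\mathbb R^J\setminus\{0\}$, define the classical Riesz product
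$$h_\gamma(\xi)=\|\gamma\|_2\,\operatorname{Im}\prod_j\Big(1+\sqrt{-1}\,\frac{\gamma_j\xi_j}{\|\gamma\|_2}\Big),$$
and set $h_0=0$. Every subproduct has modulus at most $\sqrt e$. It follows that
$$Eh_\gamma=0,\qquad E[h_\gamma(\xi)\xi]=\gamma,\qquad\|h_\gamma\|_\infty\le\sqrt e\,\|\gamma\|_2,\tag{7}$$
and that flipping $\xi_j$ changes $h_\gamma$ by at most $2\sqrt e\,|\gamma_j|\le4|\gamma_j|$.

## B Proofs for Section 3

### B.1 Proof of Theorem 1

**Construction:** Let $\nu_t$ be the output law of $M_t$ under $\pi$. The user draws $y_t\sim\nu_t$ for each $t$, independently of $x$. We condition on these draws and write $g_t$ for the function $g_{y_t}$ of $M_t$.

By (5), (6) and Lemma 4, $\|\gamma(g_t)\|_2\le\rho\|g_t\|_\infty\le\eta$. Apply Lemma 6 to the matrix with rows $\gamma(g_t)/\eta$, and put $h_t(\xi)=\eta E[f_t(W)\mid\xi]$. Then $E[h_t\xi]=\gamma(g_t)$ and $\|h_t\|_\infty\le C_2\eta$. Lemma 4 gives functions $\hat g_t$ with
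$$g_t(x)=E[\hat g_t(Z)\mid x]+\eta E[f_t(W)\mid x],\qquad\|\hat g_t\|_\infty\le2C_0(1+C_2)\eta=\tfrac18 .$$

The user now flips one fair coin. On heads, she generates $Z$ and sets $G_t=2\hat g_t(Z)$ for all $t$. On tails, she generates $W$ and sets $G_t=2\eta f_t(W)$ for all $t$. Then $|G_t|\le\frac14$ and $E[G_t\mid x,y_1,\dots,y_T]=g_t(x)$. She produces $Y_t$ from $(y_t,G_t)$ as in Lemma 5. This defines a coupling.

**Proof of privacy:** The output is a post-processing of the $y_t$, the coin, and $Z$ or $W$. It suffices to bound the posterior of $x_i$ given these. On heads, the posterior equals $\pi_i$.

On tails, write $\bar\delta_i=(\sum_t(\delta_i^{(t)})^2)^{1/2}$. By (5),
$$D_{ia}\le\min\Big\{1,\frac{2\pi_i(a)\bar\delta_i}{\kappa\eta}\Big\}.$$
By (3) and Lemma 6, the probability of each $a\ne a_i^0$ moves by at most $\min\{\kappa/2,\ \pi_i(a)\bar\delta_i/\eta\}$. Summing over $a$, the probability of $a_i^0$ moves by at most $\min\{(m_i-1)\kappa/2,\ \bar\delta_i/\eta\}$.

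Assumption 1 gives $\pi_i(a)\ge(m_i-1)\kappa$ for all $a$, and we have $\pi_i(a_i^0)\ge1/m_i$. So every ratio of posterior to prior lies in $[1-\beta_i,1+\beta_i]$, where $\beta_i=\min\{1/2,\ m_i\bar\delta_i/\eta\}$. Bayes' rule and (2) give (1) with $C=2.2/\eta$. ∎

### B.2 Proof of Proposition 1

Let $H$ be a $T\times T$ Hadamard matrix, and let $\gamma_t$ be $\delta/4$ times its $t$-th row. Let $M_t$ output a sign with mean $h_{\gamma_t}(x)$. By (7), this mean is at most $\sqrt e\,\varepsilon/4$ in absolute value, and its conditional expectation given $x_i$ is $\pm\delta/4$. By (2), $M_t$ is $\varepsilon$-LDP and $\delta\mathbf 1$-BCDP.

Let $Y\in\{\pm1\}^T$ be a $\Delta\mathbf 1$-BCDP coupling. Then $|E[x_i\mid Y]|\le\tanh(\Delta/2)\le\Delta/2$. Since $E[Y_tx_i]=\delta H_{ti}/4$ and $\|H^\top Y\|_2=T$,
$$\frac{\delta T^2}4=E\langle x,H^\top Y\rangle\le\frac\Delta2\,E\|H^\top Y\|_1\le\frac\Delta2\,T^{3/2}.\qquad∎$$

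### B.3 Proof of Theorem 2 and Corollary 1

In Mechanism 1, either $V=Z$ and $\zeta$ is fresh, or $V=\star$ and $\zeta=\xi$.

**Part 1:** The pair $(V,\zeta_{-i})$ is independent of $x_i$. In the first case, this holds because $Z$ is perfectly private. In the second, it holds because $E[\phi_{ia}(x)\mid\xi_{-i}]=0$ by (3). Hence, for any values $a,a'$,
$$P\{Y=y\mid x_i=a\}\le E\max_{\zeta_i}N(y\mid V,\zeta)\le e^{c_i}E\min_{\zeta_i}N(y\mid V,\zeta)\le e^{c_i}P\{Y=y\mid x_i=a'\}.$$

**Part 2:** For each output $y$ of $M$, let $h_y$ be the Riesz product with coefficient vector $\gamma(g_y)$. By (7) and Lemma 4, $\|h_y\|_\infty\le2\rho\|g_y\|_\infty$. Let $\hat g_y$ be the function that Lemma 4 provides for $g_y$ and $h_y$. Define
$$G_y(V,\zeta)=\begin{cases}2\hat g_y(V)&\text{if }V\ne\star,\\ 2h_y(\zeta)&\text{if }V=\star.\end{cases}$$
Then $E[G_y\mid x]=g_y(x)$. By (5) and (6), $|G_y|\le24C_0\rho\varepsilon\le\varepsilon/(4\varepsilon_0)$. Lemma 5 shows that $M=N\circ U$, where
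$$N(y\mid V,\zeta)=\nu(y)\Big(1+G_y-\sum_{y'}\nu(y')G_{y'}\Big).$$

The bracket is within $\varepsilon/(2\varepsilon_0)\le1/2$ of 1. Any two of its values therefore have ratio at most $1+2\varepsilon/\varepsilon_0$, so $N$ is $(2\varepsilon/\varepsilon_0)$-LDP.

By (5), changing $\zeta_i$ changes each $h_y$ by at most $4\sum_a2\pi_i(a)\delta_i/\kappa\le8\delta_i/\kappa$. The bracket then changes by at most $32\delta_i/\kappa$. Since the bracket is at least $1/2$, the mechanism $N$ is $(64\boldsymbol\delta/\kappa)$-CDP in $\zeta$. When $\boldsymbol\delta=\mathbf 0$, it does not depend on $\zeta$ at all.

**Corollary 1:** Fix the analysts' randomness. Given $(V,\zeta)$, a transcript has probability $\prod_tN_t(y_t\mid V,\zeta)$. The CDP levels therefore add, and so do the LDP levels. Part 1 gives the BCDP claim, and the LDP bound survives averaging over $U(x)$. If $M_t$ is chosen independently of the encoding given $x$, then the report has law $N_t\circ U=M_t$. ∎

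### B.4 Proof of Proposition 2

In both constructions, $v$ is uniform on $[n]$ and is determined by the record. The record also contains a non-sensitive fair sign $b$, independent of everything else. For $s\in\{\pm1\}^n$, let $M_s$ output a sign $Y_s$ with mean $\tau bs_v$. Each $M_s$ is $\varepsilon$-LDP and perfectly private.

Given a coupling $Y=(Y_s)_s$, put $p_u=P\{v=u\mid Y\}$ and $\beta_u=E[b\mathbf 1\{v=u\}\mid Y]$. Then $|\beta_u|\le p_u$, and for every $s$,
$$\tau=E[Y_sbs_v]\le E|\langle s,\beta\rangle|.$$
Averaging over $s$ gives
$$\tau\le E\|p\|_2\le\omega,\qquad\text{where }\omega=(E\|p\|_2^2)^{1/2}.\tag{8}$$

**Part 1:** Let $H$ be an $n\times n$ Hadamard matrix whose last column is constant. Given $v$, let $x_1,\dots,x_{n-1}$ be independent signs with means $qH_{vj}$. The record is $(x_1,\dots,x_{n-1},b,v)$.

Orthogonality of the columns makes the $x_j$ pairwise independent and fair. Assumption 1 holds with $\Theta=v$. The laws of the rest of the record given $x_j=1$ and given $x_j=-1$ are at total variation distance $q$. The corresponding distance for $b$ is zero, and the last coordinate is exempt in [1].

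Write
$$\sum_{j<n}H_{uj}x_j=q\big(n\mathbf 1\{v=u\}-1\big)+X_u .$$
Given $v$, each $X_u$ is a centered sum of fewer than $n$ independent terms of range 2. Hence $E\max_u|X_u|\le\sqrt{2n\log2n}$.

Condition the displayed identity on $Y$, multiply by $p_u$, and sum over $u$. Using $|E[x_j\mid Y]|\le\Delta/2$ and $\|H^\top p\|_1\le n\|p\|_2$, we obtain
$$q\big(n\|p\|_2^2-1\big)\le\frac\Delta2\,n\|p\|_2+E\big[\max_u|X_u|\ \big|\ Y\big].$$
Taking expectations and dividing by $n$ gives
$$q\omega^2\le\frac\Delta2\,\omega+\frac52\sqrt{\frac{\log 2n}{n}}.$$
Divide by $\omega$ and use (8).

**Part 2:** Let $x_j=\mathbf 1\{v=j\}$, and let the record be $(x_1,\dots,x_n,b)$. For any vector $\lambda$, the variable $\langle\lambda,\phi(x)\rangle$ has range at most $\sqrt2\|\lambda\|_2$. Hoeffding's lemma therefore gives $\sigma=1$. Perfect privacy forces $p$ to be uniform, and then (8) gives $\tau\le n^{-1/2}$. ∎

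### B.5 Proof of Theorem 3

Let $\mathcal A\subset L^1(\pi)$ be the span of the $\phi_{ia}$, and let $n\le K$ be its dimension. By Auerbach's lemma and the Hahn–Banach theorem, there are a basis $e_1,\dots,e_n$ of $\mathcal A$ and functions $\psi_j$ with
$$E|e_j|=1,\qquad\|\psi_j\|_\infty\le1,\qquad E[e_j\psi_l]=\mathbf 1\{j=l\}.$$

**First release:** Draw $z\in\mathcal X$ with probability
$$\frac1{n+1}\Big(\mathbf 1\{z=x\}+\pi(z)\sum_j\big(|e_j(z)|-e_j(z)\psi_j(x)\big)\Big).$$
These numbers are nonnegative, and they sum to one because $Ee_j=0$. Biorthogonality gives $E[e_l(x)\mathbf 1\{z=w\}]=0$ for all $l$ and $w$. So $z$ is perfectly private.

For centered $g$, put $\Pi g=\sum_jE[ge_j](\psi_j-E\psi_j)$. Then $\|\Pi g\|_\infty\le2K\|g\|_\infty$. The function $g-\Pi g$ is centered and orthogonal to $\mathcal A$, so $E[\Pi g\mid x_i]=E[g\mid x_i]$ for all $i\le k$. Direct summation gives
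$$(n+1)E[g(z)\mid x]=g(x)-\Pi g(x)+c_g,$$
where the constant $c_g=\sum_j\big(E[g\,|e_j|]-E[ge_j]E\psi_j\big)$ satisfies $|c_g|\le2K\|g\|_\infty$.

**Second release:** Let $\mathcal G$ be the compact set of centered functions $g$ with $\|g\|_\infty\le1/(32K^2)$ and $|E[g\mid x_i]|\le2\delta_i$ for all $i\le k$. The span of $\Pi\mathcal G$ has dimension at most $K$. Choose a basis of this span from $\Pi\mathcal G$ with maximal absolute determinant, and pad it with zeros to obtain $w_1,\dots,w_K$. By Cramer's rule, each $g\in\mathcal G$ has $\Pi g=\sum_l\alpha_lw_l$ with all $|\alpha_l|\le1$.

Release a uniform index $l\in[K]$ together with a sign $s$ of mean $8Kw_l(x)$. This mean is at most $1/2$ in absolute value. Its conditional expectation given $x_i$ is at most $16K\delta_i$ in absolute value. By (2), the release is $36K\boldsymbol\delta$-BCDP.

**Simulation:** The required mechanism makes one of the two releases, chosen by a fair coin and labeled with the choice. For $g\in\mathcal G$, let $G=2((n+1)g(z)-c_g)$ in the first case and $G=\alpha_ls/4$ in the second. Then $|G|\le1/4$ and $E[G\mid x]=g(x)$. By (5), every mechanism in the statement has all its functions $g_y$ in $\mathcal G$. Lemma 5 completes the proof. ∎

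## C Proof of Theorem 4

We use the following result of Nacu and Peres [19]. Let $I\subset(0,1)$ be a closed interval, and let $F:I\to(0,1)$ be real analytic. Given i.i.d. tosses of a coin with unknown bias $p\in I$, one can generate a toss of bias exactly $F(p)$. The number of tosses used has exponential tails, and its expectation is bounded on $I$.

**Simulating one report:** Let $P'$ be the law of the records. Suppose an analyst needs one report from a mechanism $M$ that is $\varepsilon$-LDP and $\boldsymbol\delta$-BCDP. Put $\lambda=\varepsilon_0e^{-\varepsilon}/3$. He draws $y\sim\nu$ and asks successive users for a sign with mean $\lambda g_y(x)$.

Since $|\lambda g_y|\le\varepsilon_0/3$, this binary mechanism is $\varepsilon_0$-LDP by (2). Any two values of $E_\pi[g_y\mid x_i]$ differ by at most $e^\varepsilon(1-e^{-\delta_i})\le e^\varepsilon\delta_i$. The conditional output probabilities therefore have ratio at most $1+2\lambda e^\varepsilon\delta_i\le e^{\delta_i}$. So the binary mechanism is also $\boldsymbol\delta$-BCDP.

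The signs are i.i.d. tosses of bias $p=(1+\lambda\theta_y)/2$, where $\theta_y=E_{P'}g_y\in[e^{-\varepsilon}-1,e^\varepsilon-1]$. The quantity $(1+\theta_y)/(2e^\varepsilon)$ is an affine function of $p$ with values in $[e^{-2\varepsilon}/2,1/2]$. The analyst generates a toss of this bias and accepts $y$ on heads. On tails, he starts again with a new $y$.

Each trial succeeds with probability $1/(2e^\varepsilon)$. The accepted value has law $\nu(y)(1+\theta_y)=E_{P'}M(y\mid x)$, as required. By Wald's identity, the expected number of users is bounded in terms of $\varepsilon$ and $\varepsilon_0$.

**Sharing the stream:** When a user arrives, every analyst who is still running submits his current binary mechanism. She answers all of them with the coupling of Theorem 1, which proves part 1. Given all earlier messages, her record is a fresh draw from $P'$, and each of her answers has its prescribed law. Each analyst's view is therefore distributed as if he were alone, which proves part 2. ∎
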